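\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\ps}{\mathrm{ps}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Spectral bounds and generic formulas for stabilization entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
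\maketitle

\begin{abstract}
For nonlinear control systems with compact control range, the stabilization entropy and the practical stabilization entropy at a point are compared with a lower spectral radius of the averaged Jacobians. Let the set of initial states be the closure of its interior and let the control range be infinite. Then, for an open and dense set of first order data and every $\mathcal{KL}$-function, an exact formula holds whenever the control task is feasible. Without genericity we prove a lower bound and, under a reachability condition, an upper bound. For practical stabilization both bounds are attained. For arbitrary compact targets, exponential $\mathcal{KL}$-functions and the same reachability condition, the entropies equal escape rates of volume. The two entropies differ in general, even for linear systems.
\end{abstract}

\textbf{Keywords:} stabilization entropy, practical stabilization, relaxed controls, lower spectral radius

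\textbf{MSC 2020:} 93D15, 37B40, 94A17.

\section{Introduction}

This paper studies how many open-loop controls a nonlinear system needs in order to approach a target at a prescribed speed. Let $\dot x=f(x,u)$ be a system in $\R^d$ with compact control range $U$. Let $\Gamma$ be a compact set of initial states, $\Lambda$ a compact target, and $\zeta$ a $\mathcal{KL}$-function bounding the distance to $\Lambda$. The exponential growth rate in $\tau$ of the number of controls needed on $[0,\tau]$ is the stabilization entropy $h_\s$. If a small permanent error is tolerated, one obtains the practical stabilization entropy $h_\ps$. Colonius and Hamzi \cite[Theorems 3.1, 3.2, 3.4(i)]{CH} introduced these numbers in this generality. For feasible tasks and $\vol\Gamma>0$ they proved
\begin{equation}\label{1.1}
\min_{\Lambda\times U}\tr f_x\le h_\ps\le Ld,\qquad h_\s\le (L+\alpha)d .
\end{equation}
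Here $L$ bounds $\|f_x\|$ on a set containing all admissible trajectories, and the last estimate concerns $\zeta(r,t)=Me^{-\alpha t}r$. Our aim is to replace these estimates by equalities.

For linear systems and exponential $\zeta$, the value of $h_\s$ was found by Colonius \cite{Col}; see also Nair and Evans \cite{NE}. The nonlinear formulas known to us concern tasks without a prescribed rate. Nair, Evans, Mareels and Moran \cite{NEMM} treat a fixed point, with controls confined to small neighborhoods of one value. Da Silva and Kawan \cite{DK} treat hyperbolic control sets, and Kawan \cite{Kaw20} treats hyperbolic periodic orbits and gives a lower bound for general hyperbolic sets. For invariance entropy, lower bounds by escape rates and upper bounds by Floquet exponents are developed in Kawan \cite{Kaw13}.

For $\Lambda=\{0\}$ the relevant object turns out to be the set of \emph{averaged Jacobians}
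\begin{equation}\label{1.2}
\A=\bigl\{A\in\R^{d\times d}:\ (0,A)\in\conv\{(f(0,u),f_x(0,u)):u\in U\}\bigr\}.
\end{equation}
It consists of the linearizations of all convex combinations of the vector fields that vanish at the origin. Let $H(\A,a)$ be the infimum of $\sum_i\max\{0,a+\chi_i\}$ over all periodic equations $\dot z=A(t)z$ with $A(t)\in\A$, where the $\chi_i$ are the real parts of the Floquet exponents. Let $\alpha_\zeta$ be the upper exponential decay rate of $\zeta$. Our main result is
\begin{equation}\label{1.3}
h_\s=H(\A,\alpha_\zeta),\qquad h_\ps=H(\A,0).
\end{equation}
It holds for infinite $U$ and an open and dense set of data $u\mapsto(f(0,u),f_x(0,u))$, provided that $\Gamma$ is the closure of its interior and the respective task is feasible (Corollary \ref{C4.3}). The function $\zeta$ is arbitrary and no hyperbolicity is assumed. For the remaining data we prove two-sided bounds, the upper one under a reachability condition (Theorem \ref{T4.1}). The bounds coincide if $d=1$, if $\A$ is a single matrix, and, for $h_\s$, if the rate is large. Some exceptional data have to be excluded, because the first order data do not always determine $h_\ps$ (Theorem \ref{T5.4}).

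Colonius and Hamzi ask in \cite[Section 6]{CH} whether the two entropies can differ for a stabilizable system. They can, even for linear systems; this corrects two statements of \cite{CH}, see Remark \ref{R5.2}. Our formulas also show that oscillating controls can bring the entropy below the value suggested by the ordinary linearization. The mechanism is that of vibrational control \cite{BBM}.

Several tools are adapted from other work. The analysis of $H$ under perturbations follows the ideas of Bochi and Morris \cite{BM} on the lower spectral radius. Random covers are a classical device, cf.\ the comparison of integral and fractional covers in \cite{Lov}. Covering by singular values is used for state estimation by Matveev and Pogromsky \cite{MP}. The joint spectral radius of exterior powers, a worst case counterpart of $H$, appears in Berger and Jungers \cite{BJ}.

Section \ref{S2} fixes the definitions. Section \ref{S3} deals with arbitrary compact targets and Section \ref{S4} with a point. Section \ref{S5} computes the entropies for control-affine systems and for the scalar examples of \cite{CH}, and shows that the bounds are attained. Section \ref{S6} lists open questions. A controllability lemma is proved in the appendix.

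\textbf{Notation.} A $\mathcal{KL}$-function is a continuous $\zeta:[0,\infty)^2\to[0,\infty)$ that is strictly increasing in $r$, satisfies $\zeta(0,t)=0$, and decreases strictly to $0$ in $t$ for $r>0$. It is \emph{exponential with rate} $\alpha>0$ if $\zeta(r,t)=Me^{-\alpha t}r$ with $M\ge1$. We write $|x|_\Lambda$ for the Euclidean distance to $\Lambda$, and $a^+=\max\{a,0\}$. For a matrix $P$ with singular values $\sigma_1\ge\dots\ge\sigma_d$ put $\omega_0(P)=1$ and
\[
\omega_k(P)=\sigma_1\cdots\sigma_k=\|\wedge^kP\|,\qquad
\omega(P)=\max_{0\le k\le d}\omega_k(P)=\prod_i\max\{1,\sigma_i\}.
\]
These functions are submultiplicative. For a set $\B$ of matrices, $\B_\delta$ is its closed $\delta$-neighborhood in the operator norm. For a subspace $X$, $\pi_X$ is the orthogonal projection onto $X^\perp$.

\section{Entropy notions}\label{S2}

Throughout we consider
\begin{equation}\label{2.1}
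\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,
\end{equation}
with measurable controls. The sets $U\subset\R^m$ and $\Gamma,\Lambda\subset\R^d$ are nonempty and compact, and $f$ and $f_x$ are continuous on $\R^d\times U$. Solutions are written $\varphi_{t,u}(x)$. A condition on a solution includes its existence on the interval concerned.

Put $w^\eps_\s(x,t)=\zeta(|x|_\Lambda+\eps,t)$ and $w^\eps_\ps=w^\eps_\s+\eps$. For $*\in\{\s,\ps\}$ we say that $u$ \emph{serves} $x$ on $[0,\tau]$ if
\begin{equation}\label{2.2}
|\varphi_{t,u}(x)|_\Lambda\le w^\eps_*(x,t)\quad\text{for all }t\in[0,\tau].
\end{equation}
Let $N_*(\tau,\eps)\le\infty$ be the least number of controls that together serve all points of $\Gamma$. The entropies of \cite[Definition 2.2]{CH} are
\[
h_*=h_*(\zeta,\Gamma,\Lambda)=\lim_{\eps\to0}\limsup_{\tau\to\infty}\frac1\tau\log N_*(\tau,\eps).
\]
Clearly $h_\ps\le h_\s$. The task is \emph{feasible} if the following holds.
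\begin{itemize}
\item[(F$_*$)] For all $x\in\Gamma$ and $\eps,\tau>0$ some control satisfies \eqref{2.2}.
\end{itemize}
If (F$_*$) fails, then $h_*=\infty$. The hypotheses under which \cite{CH} proves the upper bounds in \eqref{1.1} imply (F$_\ps$) and (F$_\s$), respectively.

The next notion is close to normal reachability in geometric control.

\begin{definition}\label{D2.1}
A \emph{regular transfer} from $x$ to $z$ is a family of times $T_p>0$ and controls $u_p$, for $p$ near $0\in\R^d$, with two properties. First, $T_p$ and $\varphi_{t,u_p}(y)$ are continuous in $(t,y,p)$ for $(y,p)$ near $(x,0)$ and $0\le t\le T_p$. Second, $\Theta(y,p)=\varphi_{T_p,u_p}(y)$ is $C^1$ near $(x,0)$, with $\Theta(x,0)=z$ and $\Theta_p(x,0)$ invertible. The reachability condition is:
\begin{itemize}
\item[(R$_*$)] For all $x\in\Gamma$, $z\in\Lambda$ and $\eps>0$ there is a regular transfer from $x$ to $z$ with $|\varphi_{t,u_0}(x)|_\Lambda<w_*^\eps(x,t)$ on $[0,T_0]$.
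\end{itemize}
\end{definition}

Note that (R$_\s$) implies (R$_\ps$). Often (R$_*$) follows from feasibility alone.

\begin{lemma}\label{L2.2}
Let $\Lambda=\{0\}$.

(i) If $0\in\inte\conv f(0,U)$, then (F$_*$) implies (R$_*$), for every $\zeta$ and both values of $*$.

(ii) Suppose that $f(0,\bar u)=0$ for some $\bar u\in\inte U$, that $f$ is $C^1$ near $(0,\bar u)$, and that the linearization there is controllable. Then (F$_\ps$) implies (R$_\ps$).

(iii) Under the hypothesis of (i) or (ii), all points near $0$ can be steered to $0$. If every point of $\Gamma$ can be steered arbitrarily close to $0$, then for each $\alpha>0$ and all large $M$ condition (R$_\s$) holds for $\zeta(r,t)=Me^{-\alpha t}r$.
\end{lemma}

The proof is in the appendix.

\begin{definition}\label{D2.3}
Let $r_\Gamma=\min_{x\in\Gamma}|x|_\Lambda$. The \emph{rate} of $\zeta$ on $\Gamma$ is
\[
\alpha_\zeta=\sup_{r>r_\Gamma}\alpha(r)\in[0,\infty],\qquad
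\alpha(r)=\limsup_{t\to\infty}\Bigl(-\frac1t\log\zeta(r,t)\Bigr).
\]
For lower bounds we use the volume condition
\begin{itemize}
\item[(V)] $\Gamma$ is the closure of its interior, or $\vol\Gamma>0$ and $\alpha(r)$ is independent of $r>0$.
\end{itemize}
\end{definition}

For exponential $\zeta$ one has $\alpha_\zeta=\alpha$, and (V) just says $\vol\Gamma>0$.

\begin{definition}\label{D2.4}
Let $\B\subset\R^{d\times d}$ be nonempty, compact and convex. Let $\cS_t(\B)$ be the set of matrices $\Phi(t)$, where $\dot\Phi=B(\cdot)\Phi$, $\Phi(0)=I$, and $B(\cdot)$ is measurable with values in $\B$. For $a\ge0$ and $\{0,d\}\subset\I\subset\{0,\dots,d\}$ put
\[
H_\I(\B,a)=\inf_{t>0}\frac1t\inf_{P\in\cS_t(\B)}\max_{k\in\I}\log\omega_k(e^{at}P),
\]
\[
H(\B,a)=H_{\{0,\dots,d\}}(\B,a),\qquad H^-(\B,a)=\sup_{\delta>0}H(\B_\delta,a).
\]
For $a=\infty$ these quantities are defined to be $\infty$.
\end{definition}

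By subadditivity, the infimum over $t$ is also the limit as $t\to\infty$. All three functions are Lipschitz in $a$ with constant $d$, and they decrease as $\B$ grows. If $\mu_i$ are the eigenvalues of $P$, then $\omega(P)\ge\lim_n\omega(P^n)^{1/n}=\prod_i\max\{1,|\mu_i|\}$. This gives the description of $H$ by Floquet exponents used in the introduction. Together with Liouville's formula it yields
\begin{equation}\label{2.3}
\bigl(ad+\min_{B\in\B}\tr B\bigr)^+\le H^-(\B,a)\le H(\B,a)\le\min_{B\in\B}\sum_i(a+\re\lambda_i(B))^+ ,
\end{equation}
where the eigenvalues $\lambda_i(B)$ are counted with multiplicity.

Once $\zeta,\Gamma,\Lambda$ are fixed, only a bounded part of $\R^d$ matters for $\eps\le1$. In the proofs of Sections \ref{S3} and \ref{S4} we therefore cut $f$ off outside a large ball. Then $\|f_x\|\le L$ for some $L>0$, and each $\varphi_{t,u}$ is a $C^1$-diffeomorphism with $\|(D\varphi_{t,u})^{\pm1}\|\le e^{Lt}$. For fixed $t$, the derivative $D\varphi_{t,u}$ is uniformly continuous, uniformly in $u$.

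\section{Bounds for arbitrary target sets}\label{S3}

We first compare the entropies with the rate at which volume escapes from a shrinking neighborhood of $\Lambda$. For $a\ge0$ let
\[
v(\tau,\delta,a)=\sup_u\vol\{z:\ |\varphi_{t,u}(z)|_\Lambda\le\delta e^{-at}\text{ for }t\in[0,\tau]\},
\]
\[
\E(a)=\sup_{\delta>0}\limsup_{\tau\to\infty}\Bigl(-\frac1\tau\log v(\tau,\delta,a)\Bigr).
\]
Recall that the lower box dimension is determined by
\[
d-\underline{\dim}_B\Lambda=\limsup_{r\to0}\frac{\log\vol\{z:|z|_\Lambda\le r\}}{\log r}.
\]

\begin{theorem}\label{T3.1}
(i) Let $\vol\Gamma>0$. Then $h_\ps\ge\E(0)$, and $h_\s\ge\E(\alpha)$ if $\zeta$ is exponential with rate $\alpha$. Moreover,
\begin{equation}\label{3.1}
\E(a)\ge a(d-\underline{\dim}_B\Lambda)+\min_{\Lambda\times U}\tr f_x .
\end{equation}

(ii) Under (R$_\ps$) one has $h_\ps\le\E(0)$. Under (R$_\s$) one has $h_\s\le\E(a)$ for every $a$ such that $\inf_{t\ge0}e^{at}\zeta(r,t)>0$ for all $r>r_\Gamma$.

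In particular, if $\vol\Gamma>0$, $\zeta$ is exponential with rate $\alpha$, and (R$_\s$) holds, then $h_\ps=\E(0)$ and $h_\s=\E(\alpha)$.
\end{theorem}

\begin{proof}
(i) Let $a=0$ for $*=\ps$ and $a=\alpha$ for $*=\s$. Given $\delta$, take $\eps$ small and $t_0$ large, so that $w_*^\eps(x,t_0+t)\le\delta e^{-at}$ for $x\in\Gamma$ and $t\ge0$. The points served by one control $u$ on $[0,t_0+\tau]$ are mapped by $\varphi_{t_0,u}$ into a set of volume at most $v(\tau,\delta,a)$. Hence
\begin{equation}\label{3.2}
\vol\Gamma\le N_*(t_0+\tau,\eps)\,e^{dLt_0}\,v(\tau,\delta,a),
\end{equation}
which gives $h_*\ge\E(a)$. Let $m_\delta$ be the minimum of $\tr f_x(z,u)$ over $|z|_\Lambda\le\delta$, $u\in U$. Liouville's formula gives $v(\tau,\delta,a)\le e^{-m_\delta\tau}\vol\{z:|z|_\Lambda\le\delta e^{-a\tau}\}$. This implies \eqref{3.1}.

(ii) Fix $\eps$, and let $a=0$ if $*=\ps$. For $(x,z)\in\Gamma\times\Lambda$ take a transfer as in (R$_*$). By continuity and the implicit function theorem there are open sets $V\ni x$ and $W\ni z$, a closed parameter ball $\Pi$, and $\gamma>0$ such that:
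\begin{itemize}
\item for $p\in\Pi$, the control $u_p$ serves on $[0,T_p]$ all points within distance $\gamma$ of $V$;
\item $\Theta(y,\Pi)\supset W$ for $y\in V$, and $|\det\Theta_p|$ is bounded on $V\times\Pi$.
\end{itemize}
Finitely many products $V_i\times W_i$ cover $\Gamma\times\Lambda$. Take $\gamma$ common to them, and let $\bar T$ bound all their transfer times. Choose $\delta$ so small that these products cover $\Gamma\times\{z:|z|_\Lambda\le\delta\}$ and
\begin{equation}\label{3.3}
2\delta e^{-at}\le w_*^\eps(y,\bar T+t)\qquad(y\in\Gamma,\ t\ge0).
\end{equation}

Let $\tau$ be large. We may assume that $v=v(\tau,\delta,a)>0$, since otherwise $\E(a)=\infty$. Choose a control $\hat u$ for which the set $G$ in the definition of $v$ has volume at least $v/2$. Draw $(i,p)$ uniformly from the disjoint union of the balls $\Pi_i$. Call the draw \emph{good} for $y\in\Gamma$ if $y\in V_i$ and $\Theta_i(y,p)\in G$. The sets $W_i$ with $y\in V_i$ cover $G$. By the area formula, a draw is therefore good for $y$ with probability at least $cv$, where $c>0$ is independent of $y$ and $\tau$.

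Put $\varrho=\delta e^{-a\tau-L(\bar T+\tau)}$, which is at most $\gamma$ for large $\tau$. Take a $\varrho$-net in $\Gamma$ with at most $e^{C\tau}$ points. After $n=\lceil(C\tau+1)/(cv)\rceil$ independent draws, the probability that some net point has no good draw is at most $e^{C\tau-cvn}<1$. So there are $n$ pairs among which every net point has a good one.

To each pair assign the control that follows the transfer up to its terminal time $T_p$ and then applies $\hat u$. Let $y'\in\Gamma$, let $y$ be a net point with $|y-y'|\le\varrho$, and use a pair that is good for $y$. Its control serves $y'$ on $[0,T_p]$. For $0\le t\le\tau$, the trajectory of $y'$ at time $T_p+t$ has distance at most $\delta e^{-at}+\varrho e^{L(\bar T+\tau)}\le2\delta e^{-at}$ from $\Lambda$. By \eqref{3.3} the control serves $y'$ on $[0,\tau]$. Thus $N_*(\tau,\eps)\le n$, and the assertion follows.
\end{proof}

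\begin{remark}\label{R3.2}
The dimension term in \eqref{3.1} is attained. Let $\dot x=u$, with $U$ the closed unit ball. The control $u=0$ gives equality in \eqref{3.1}. If $\Gamma\cap\Lambda=\emptyset$ and $\zeta(r,t)=Me^{-\alpha t}r$ with $M$ large, constant controls verify (R$_\s$). For $\vol\Gamma>0$ it follows that $h_\s=\alpha(d-\underline{\dim}_B\Lambda)$.
\end{remark}

If $\Gamma$ is a neighborhood of $\Lambda$, there is an upper bound that needs no reachability. Define
\[
\overline H(a)=\inf_{\eta,T>0}\frac1T\sup\bigl\{\log\omega(e^{aT}D\varphi_{T,u}(x)):\ |\varphi_{t,u}(x)|_\Lambda\le\eta\text{ on }[0,T]\bigr\}.
\]
One has $\overline H(a)\le d(a+\max_{\Lambda\times U}\|f_x\|)$. So the next theorem, where it applies, sharpens the upper bounds in \eqref{1.1}.

\begin{theorem}\label{T3.3}
Let $\Lambda\subset\inte\Gamma$.

(i) If (F$_\ps$) holds, then $h_\ps\le\overline H(0)$.

(ii) Let $\zeta(r,t)=Me^{-\alpha t}r$. If (F$_\s$) holds for the function $Me^{-\beta t}r$ with some $\beta>\alpha$, then $h_\s\le\overline H(\alpha)$.
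\end{theorem}

\begin{proof}
Let $a=0$ in case (i) and $a=\alpha$ in case (ii). Fix $\eps>0$ and $h>\overline H(a)$. Choose $\eta,T_1$ for which the supremum in the definition of $\overline H(a)$ is at most $hT_1$. By submultiplicativity it is at most $hT$ for every multiple $T$ of $T_1$.

For every large multiple $T$ there are $K,\varrho,T_0>0$ such that, with $\varrho_j=\varrho e^{-ajT}$:
\begin{itemize}
\item[(a)] every $x\in\Gamma$ has a control satisfying \eqref{2.2} strictly on $[0,T_0]$, with $|\varphi_{T_0,u}(x)|_\Lambda\le\varrho$;
\item[(b)] every $y$ with $|y|_\Lambda\le\varrho_j$ has a control with $|\varphi_{t,u}(y)|_\Lambda\le K\varrho_j$ on $[0,T]$ and $|\varphi_{T,u}(y)|_\Lambda\le\varrho_{j+1}/2$;
\item[(c)] $K\varrho\le\eta$, and $(K+1)\varrho_j\le w_*^\eps(x,T_0+(j+1)T)$ for all $x\in\Gamma$, $j\ge0$.
\end{itemize}
In both cases $\varrho$ is taken so small that the closed $\varrho$-neighborhood of $\Lambda$ lies in $\Gamma$. In case (i), define $K$ by $K\varrho=\zeta(2\varrho,0)+\varrho$, with $\varrho$ so small that $(K+1)\varrho\le\min\{\eps,\eta\}$. Apply (F$_\ps$) with tolerance $\varrho/4$, and take $T$ and $T_0$ large. In case (ii), take $K=2M$, take $T$ with $4Me^{-\beta T}\le e^{-\alpha T}$, and put $\varrho=e^{-(\alpha+\beta)T_0/2}$ with $T_0$ large. Apply the hypothesis with tolerance $\eps/2$ for (a) and with tolerance $\varrho_j$ for (b).

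Choose $\theta>0$ with $\theta e^{(L+a)T}\le1/2$ and
\[
\|D\varphi_{T,u}(y)-D\varphi_{T,u}(y')\|\le e^{-aT}\quad\text{whenever }|y-y'|\le\theta\varrho .
\]
We construct lists of $n_j$ pairs. Each pair consists of a control on $[0,T_0+jT]$ and a closed ball of radius $\theta\varrho_j$ whose center $y$ satisfies $|y|_\Lambda\le\varrho_j$. Every $x\in\Gamma$ is to be served by the control of some pair and steered into its ball. A finite list for $j=0$ exists by (a) and compactness.

Given a pair at stage $j$, append the control from (b) for its center $y$. Trajectories starting in the ball stay within $(K+1)\varrho_j$ of $\Lambda$, which is admissible by (c). They end within $\varrho_{j+1}$ of $\Lambda$. The image of the ball lies in the $\theta\varrho_{j+1}$-neighborhood of an ellipsoid with semiaxes $\theta\varrho_{j+1}\sigma_i(e^{aT}D\varphi_{T,u}(y))$. It can therefore be covered by at most $C_d\,\omega(e^{aT}D\varphi_{T,u}(y))\le C_de^{hT}$ balls of radius $\theta\varrho_{j+1}$ centered in it, where $C_d$ depends only on $d$. Hence $n_{j+1}\le C_de^{hT}n_j$, and
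\[
\limsup_{\tau\to\infty}\frac1\tau\log N_*(\tau,\eps)\le h+\frac1T\log C_d .
\]
Now let $T\to\infty$ and $h\downarrow\overline H(a)$.
\end{proof}

\section{Formulas for the entropy at a point}\label{S4}

In this section $\Lambda=\{0\}$, and $\A$ is the compact convex set \eqref{1.2}. If $\A=\emptyset$, neither task is feasible, by Lemma \ref{L4.5} below.

\begin{theorem}\label{T4.1}
Let $\A\ne\emptyset$ and let $\zeta$ be any $\mathcal{KL}$-function.

(i) Under (V) one has $h_\ps\ge H^-(\A,0)$ and $h_\s\ge H^-(\A,\alpha_\zeta)$.

(ii) Under (R$_\ps$) one has $h_\ps\le H(\A,0)$. Under (R$_\s$) one has $h_\s\le H(\A,\alpha_\zeta)$.
\end{theorem}

The \emph{first order data} of \eqref{2.1} are the map $u\mapsto(f(0,u),f_x(0,u))$. We regard it as an element of $\mathcal X=C(U,\R^d\times\R^{d\times d})$ with the supremum norm.

\begin{theorem}\label{T4.2}
Let $a\ge0$ and $\A\neq\emptyset$.

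(i) If $\A=\{A\}$, then $H^-(\A,a)=H(\A,a)=\sum_i(a+\re\lambda_i(A))^+$.

(ii) Suppose that $d=1$, or that some matrix of minimal trace in $\A$ has no eigenvalue with real part below $-a$. Then
\[
H^-(\A,a)=H(\A,a)=\bigl(ad+\min_{A\in\A}\tr A\bigr)^+ .
\]

(iii) Let $U$ have more than $d^2+d$ elements. There is an open and dense set $\mathcal G\subset\mathcal X$, independent of $a$, with the following property. All data in $\mathcal G$ with $\A\ne\emptyset$ satisfy $0\in\inte\conv f(0,U)$ and $H^-(\A,a)=H(\A,a)$.
\end{theorem}

These two theorems and Lemma \ref{L2.2}(i) give the main result. Apart from genericity and (V), its only hypothesis is one without which the entropy is infinite.

\begin{corollary}\label{C4.3}
Let $U$ have more than $d^2+d$ elements, and let the first order data of \eqref{2.1} lie in $\mathcal G$. Let $\zeta$ be any $\mathcal{KL}$-function and assume (V). Then
\[
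h_\s=H(\A,\alpha_\zeta)\ \text{ if (F$_\s$) holds},\qquad h_\ps=H(\A,0)\ \text{ if (F$_\ps$) holds}.
\]
\end{corollary}

We prepare the proofs of the theorems by four lemmas and a proposition.

\begin{lemma}\label{L4.4}
For compact convex $\B$ and $\delta>0$ there is $\kappa\in(0,1)$ such that $QPQ'\in\cS_t(\B_\delta)$ whenever $t\ge1$, $P\in\cS_t(\B)$ and $\|Q-I\|,\|Q'-I\|\le\kappa$.
\end{lemma}

\begin{proof}
Let $\dot\Phi=B(\cdot)\Phi$ generate $P$. Let $C(s)$, $s\in[0,t]$, interpolate linearly between $(Q')^{-1}$ and $Q$. Then $C(s)\Phi(s)Q'$ leads from $I$ to $QPQ'$. Its coefficient matrix $\dot CC^{-1}+CBC^{-1}$ differs from $B$ by $O(\kappa)$, uniformly in $t\ge1$.
\end{proof}

\begin{lemma}\label{L4.5}
Let $\A\neq\emptyset$ and $\delta>0$. There is $\eta\in(0,1]$ with the following property. If $n\ge1$ is an integer and $|\varphi_{t,u}(z)|,|\varphi_{t,u}(z')|\le\eta$ on $[0,n]$, then $D\varphi_{n,u}(z)\in\cS_n(\A_\delta)$ and
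\[
\varphi_{n,u}(z)-\varphi_{n,u}(z')=P(z-z')\quad\text{for some }P\in\cS_n(\A_\delta).
\]
If $\A=\emptyset$, there is a ball about $0$ in which no trajectory stays for one unit of time.
\end{lemma}

\begin{proof}
The difference of two trajectories $x(\cdot),y(\cdot)$ with the same control solves the linear equation with coefficient
\[
B(t)=\int_0^1f_x\bigl(sx(t)+(1-s)y(t),u(t)\bigr)\,ds .
\]
For $x=y$ this is the variational equation. By concatenation, it suffices to show that its fundamental solution at time $1$ lies in $\cS_1(\A_\delta)$ for small $\eta$.

Suppose not. Then there are controls $u_j$ and trajectories $x_j,y_j\to0$, uniformly on $[0,1]$, whose fundamental solutions satisfy $\Phi_j(1)\notin\cS_1(\A_\delta)$. Along a subsequence, $(f(0,u_j(\cdot)),f_x(0,u_j(\cdot)))$ converges weak$^*$ in $L^\infty$ to some $(b(\cdot),A(\cdot))$. The limit takes values in the compact convex hull appearing in \eqref{1.2}. Passing to the limit in $x_j(t)-x_j(0)=\int_0^tf(x_j,u_j)$ gives $b=0$. Hence $A(t)\in\A$ almost everywhere. This step also proves the last assertion of the lemma.

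The coefficients $B_j$ converge weak$^*$ to $A(\cdot)$. By the Arzel\`a--Ascoli theorem and the integral equation, $\Phi_j(1)$ converges to an element of $\cS_1(\A)$. Lemma \ref{L4.4} now gives $\Phi_j(1)\in\cS_1(\A_\delta)$ for large $j$, a contradiction.
\end{proof}

Let $\B$ be nonempty, compact and convex. Call $k\in\{0,\dots,d\}$ a \emph{separating index} of $\B$ if there are $\delta>0$ and subspaces $X_k,Y_k$ of dimensions $k$ and $d-k$ with
\begin{equation}\label{4.1}
PX_k\cap Y_k=\{0\}\quad\text{for all }P\in\cS_t(\B_\delta),\ t\ge1 .
\end{equation}
Let $\I(\B)$ be the set of these indices. It contains $0$ and $d$. Also $\I(\B')\supset\I(\B)$ for all $\B'$ close to $\B$ in the Hausdorff metric. Separating indices play the role of the indices of domination in \cite{BG,BM}; we will not need the theory of domination.

\begin{lemma}\label{L4.6}
There are $\delta_0>0$ and $c\in(0,1]$ such that for all $k\in\I(\B)$ and all $P,P_1,\dots,P_n\in\bigcup_{t\ge1}\cS_t(\B_{\delta_0})$,
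\begin{equation}\label{4.2}
|\det(\pi_{Y_k}P|_{X_k})|\ge c\,\omega_k(P),\qquad
\omega_k(P_n\cdots P_1)\ge c^n\prod_{j=1}^n\omega_k(P_j).
\end{equation}
\end{lemma}

\begin{proof}
The cases $k=0,d$ are trivial. Let \eqref{4.1} hold with $\delta=2\delta_0$ for all $k\in\I(\B)$. Take $\kappa$ from Lemma \ref{L4.4}, applied to $\B_{\delta_0}$ and $\delta_0$.

\textbf{Claim.} There is $c=c(d,\kappa)\in(0,1]$ such that the following holds. Let $P$ be invertible, $\dim X=k$, $\dim Y=d-k$, and suppose that $QPQ'X\cap Y=\{0\}$ whenever $\|Q-I\|,\|Q'-I\|\le\kappa$. Then $|\det(\pi_YP|_X)|\ge c\,\omega_k(P)$.

After multiplying $P$ on both sides by orthogonal matrices, we may assume that $X=Y^\perp$ is spanned by $e_1,\dots,e_k$. Put $\mathbf e=e_1\wedge\dots\wedge e_k$. For an endomorphism $N$ of $\wedge^k\R^d$ consider the polynomial
\[
p_N(Z,Z')=\langle\mathbf e,\ \wedge^k(I+Z)\,N\wedge^k(I+Z')\,\mathbf e\rangle
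\]
on the cube $|Z_{ij}|,|Z'_{ij}|\le\kappa/d$. It is affine in each single entry, so its mean over the cube is $p_N(0,0)$. If it vanishes on the cube, it vanishes identically, and then $N=0$ because decomposable vectors span $\wedge^k\R^d$. Hence the mean of $|p_N|$ is a norm of $N$, and it is at least $c\|N\|$. For $N=\wedge^kP$ the polynomial has no zero in the cube, so it has constant sign. Thus $|\det(\pi_YP|_X)|=|p_N(0,0)|$ equals the mean of $|p_N|$. This proves the claim.

The claim and Lemma \ref{L4.4} give the first inequality. They also apply to $P_j$ with $X=P_{j-1}\cdots P_1X_k$ and $Y=Y_k$. Therefore $P_j$ multiplies $k$-dimensional volume on this $X$ by at least $c\,\omega_k(P_j)$. Taking the product over $j$ gives the second inequality.
\end{proof}

The next proposition is an analogue, for $\omega$ and in continuous time, of \cite[Theorems 2 and 3]{BM}. The use of products $PRP$ in its proof comes from there.

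\begin{proposition}\label{P4.7}
Let $\I=\I(\B)$. The map $\B'\mapsto H_\I(\B',a)$ is continuous at $\B$, and $H^-(\B,a)=H_\I(\B,a)$.
\end{proposition}

\begin{proof}
Fix $T\ge1$ and let $\B'$ be close to $\B$. By nearest point projection, a coefficient function with values in one of the two sets is uniformly close to one with values in the other. Cut both into blocks of length $T$, with transition matrices $P_j$ and $P_j'$. If $\B'$ is close enough to $\B$, then $\omega_k(P'_j)\le2\omega_k(P_j)$. By \eqref{4.2},
\[
\omega_k(P_n'\cdots P_1')\le(2/c)^n\omega_k(P_n\cdots P_1)\qquad(k\in\I).
\]
Thus $|H_\I(\B',a)-H_\I(\B,a)|\le T^{-1}\log(2/c)$, which proves continuity. Since $H\ge H_\I$, it follows that $H^-(\B,a)\ge H_\I(\B,a)$.

For the converse fix $\delta>0$ and let $k\notin\I$. For all subspaces $X,Y$ of dimensions $k$ and $d-k$ there are $t\ge1$ and $R\in\cS_t(\B_{\delta/2})$ with $RX\cap Y\ne\{0\}$. For nearby subspaces a matrix $QRQ'$ with $Q,Q'$ near $I$ has the same property. By Lemma \ref{L4.4} and compactness of the Grassmannians, we can therefore always find such an $R$ in $\cS_t(\B_\delta)$ with $t$ bounded independently of $X,Y$.

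Let $P=\sum_i\sigma_iy_ix_i^\top$ be a singular value decomposition of an invertible matrix. Choose $R$ as above for $X=\operatorname{span}(y_1,\dots,y_k)$ and $Y=\operatorname{span}(x_{k+1},\dots,x_d)$. Write $\wedge^kP=N_0+N_1$, where $N_0$ is the rank one term belonging to $\sigma_1\cdots\sigma_k$. Then
\[
\|N_1\|=\frac{\omega_{k-1}(P)\omega_{k+1}(P)}{\omega_k(P)}\le\omega_k(P)=\|N_0\|.
\]
Moreover $N_0(\wedge^kR)N_0=0$, since $\det(\langle x_i,Ry_j\rangle)_{i,j\le k}=0$. With $C$ independent of $P$ we obtain
\begin{equation}\label{4.3}
\omega_k(PRP)\le C\omega_{k-1}(P)\omega_{k+1}(P),\qquad \omega_l(PRP)\le C\omega_l(P)^2\ \text{ for all }l .
\end{equation}

Let $\Sigma\subset\R^{d+1}$ be the set of limits of vectors $(t_j^{-1}\log\omega_l(P_j))_{l=0}^d$ with $P_j\in\cS_{t_j}(\B_\delta)$ and $t_j\to\infty$. It is compact. It contains vectors $s$ with
\[
\max_{l\in\I}(s_l+la)\le H_\I(\B,a).
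\]
Among these choose one with minimal $\sum_ls_l$. For $k\notin\I$, replace $P_j$ by $P_jR_jP_j$ and pass to a subsequence. By \eqref{4.3} this gives $s'\in\Sigma$ with $s'_l\le s_l$ for all $l$ and $2s_k'\le s_{k-1}+s_{k+1}$. Minimality forces $s'=s$. So $l\mapsto s_l+la$ is convex between consecutive elements of $\I$, and its maximum is attained on $\I$. Therefore $H(\B_\delta,a)\le\max_l(s_l+la)\le H_\I(\B,a)$.
\end{proof}

\begin{lemma}\label{L4.8}
If $\A\ne\emptyset$, then $\E(a)\le H(\A,a)$ for all $a\ge0$.
\end{lemma}

\begin{proof}
Fix $\delta,T>0$ and a matrix $P\in\cS_T(\A)$ generated by a piecewise constant $A(\cdot)$. Such matrices are dense in $\cS_T(\A)$. On each piece write $(0,A(t))$ as a finite convex combination $\sum\theta_i(f(0,u_i),f_x(0,u_i))$, and use there the vector field $\sum\theta_if(x,u_i)$. Extend this field $T$-periodically in time and call its solution map $\psi_t$. Then $\psi_t(0)=0$ and $D\psi_T(0)=P$.

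Applying the values $u_i$ one after another for times $\theta_ih$ reproduces the flow of the averaged field over time $h$ up to a uniform error $O(h^2)$. By Gronwall's lemma, on any bounded time interval a single ordinary control approximates $\psi_t(z)$ as well as we wish, uniformly in $z$. Hence
\begin{equation}\label{4.4}
v(nT,\delta,a)\ge\vol\{z:\ |\psi_t(z)|\le\tfrac\delta2e^{-at}\text{ on }[0,nT]\}.
\end{equation}

Choose $b>a$ such that $\tilde P=e^{bT}P$ has no eigenvalue of modulus one. Write $z=z^-+z^+$ according to its stable and unstable subspaces. Choose a norm with $|z|'=\max\{|z^-|',|z^+|'\}$ in which $\tilde P$ on the stable subspace and $\tilde P^{-1}$ on the unstable subspace have norm at most $q<1$. Put
\[
g_j(z)=e^{b(j+1)T}\psi_T(e^{-bjT}z)=\tilde Pz+\nu_j(z).
\]
As $z\to0$, $Dg_j(z)\to\tilde P$ uniformly in $j\ge0$. So for small $r$ and $|z|'\le r$,
\[
|\nu_j(z)|'\le(1-q)r,\qquad\omega(Dg_j(z))\le2\omega(\tilde P).
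\]
Let $G_n$ be the set of $z_0$ whose iterates $z_{j+1}=g_j(z_j)$ satisfy $|z_j|'\le r$ for $0\le j\le n$. We have $z_j=e^{bjT}\psi_{jT}(z_0)$, and $|\psi_t(z_0)|$ grows at most by the factor $e^{LT}$ within a period. Hence $G_n$ lies in the set in \eqref{4.4} if $r$ is small, independently of $n$.

The map $\Psi(z_0)=(z_0^-,z_n^+)$ takes on $G_n$ every value $(\xi^-,\xi^+)$ with $|\xi^\pm|'\le r$. To see this, map sequences $(z_j)_{j=0}^n$ with $|z_j|'\le r$ to sequences $(\hat z_j)$ by $\hat z_0^-=\xi^-$, $\hat z_n^+=\xi^+$ and
\[
\hat z_{j+1}^-=\tilde Pz_j^-+\nu_j(z_j)^-,\qquad
\hat z_j^+=\tilde P^{-1}\bigl(z_{j+1}^+-\nu_j(z_j)^+\bigr)\qquad(0\le j<n).
\]
Then $|\hat z_j|'\le r$, since $q(2-q)\le1$. Brouwer's theorem gives a fixed point, which is an orbit with the required boundary values.

Up to a constant factor, $\det D\Psi$ is a minor of $D(g_{n-1}\circ\dots\circ g_0)$ in a fixed basis. Thus $|\det D\Psi|\le C(2\omega(\tilde P))^n$ on $G_n$. The area formula gives $\vol G_n\ge c'(2\omega(\tilde P))^{-n}$, with $c'>0$ independent of $n$. Consequently $\E(a)\le T^{-1}\log(2\omega(e^{bT}P))$. Let $b\downarrow a$, take the infimum over $P$, and let $T\to\infty$.
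\end{proof}

\begin{proof}[Proof of Theorem \ref{T4.1}]
(i) Let $\I=\I(\A)$ and take $\delta_0,c$ from Lemma \ref{L4.6}. Fix $0<\delta\le\delta_0$ and take $\eta$ from Lemma \ref{L4.5}. For $a\ge0$, an integer $n\geq1$ and a control $u$, put
\[
G=\{z:\ |\varphi_{t,u}(z)|\le\eta\text{ on }[0,n],\ |\varphi_{n,u}(z)|\le e^{-an}\},\qquad h=H_\I(\A_\delta,a).
\]
By Lemma \ref{L4.5} and the definition of $H_\I$, the set $G$ is the union of the sets
\[
G_k=\{z\in G:\ \omega_k(e^{an}D\varphi_{n,u}(z))\ge e^{nh}\},\qquad k\in\I .
\]
Consider the map
\[
\Psi_k(z)=\bigl(e^{an}\pi_{Y_k}\varphi_{n,u}(z),\ \pi_{X_k}z\bigr)\in Y_k^\perp\times X_k^\perp .
\]
It is injective on $G$. Indeed, if $\Psi_k(z)=\Psi_k(z')$, then $z-z'\in X_k$ and, by Lemma \ref{L4.5}, $P(z-z')\in Y_k$ for some $P\in\cS_n(\A_\delta)$. So $z=z'$ by \eqref{4.1}. The image $\Psi_k(G)$ lies in a product of two unit balls, of volume at most $2^d$. On $G_k$, \eqref{4.2} gives
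\[
|\det D\Psi_k(z)|=e^{kan}\bigl|\det(\pi_{Y_k}D\varphi_{n,u}(z)|_{X_k})\bigr|\ge ce^{nh}.
\]
By the change of variables formula,
\begin{equation}\label{4.5}
\vol G\le(d+1)2^dc^{-1}e^{-nh}.
\end{equation}

For $h_\ps$ take $a=0$. Then \eqref{4.5} bounds $v(n,\eta,0)$, and Theorem \ref{T3.1}(i) gives $h_\ps\ge H_\I(\A_\delta,0)$. Let $\delta\to0$ and apply Proposition \ref{P4.7}. Since $h_\s\ge h_\ps$, this also settles $h_\s$ when $\alpha_\zeta=0$.

Now let $0<a<\alpha_\zeta$. By (V) there are $r$ with $\alpha(r)>a$ and a compact set $\Gamma'\subset\Gamma$ of positive volume with $\max_{\Gamma'}|x|<r$. For small $\eps$ we have $w_\s^\eps(x,t)\le\zeta(r,t)$ on $\Gamma'$. Choose an integer $t_0\geq0$ with $\zeta(r,t_0)\le\eta$. Since $\zeta(r,\cdot)$ is monotone, the limit superior defining $\alpha(r)$ may be taken along integers. So $\zeta(r,t_0+n)\le e^{-an}$ for infinitely many $n$. For these $n$, the points of $\Gamma'$ served by one control on $[0,t_0+n]$ lie at time $t_0$ in a set of the form $G$. As in \eqref{3.2},
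\[
\vol\Gamma'\le N_\s(t_0+n,\eps)\,e^{dLt_0}(d+1)2^dc^{-1}e^{-nh}.
\]
Thus $h_\s\ge H_\I(\A_\delta,a)$. Let $\delta\to0$ and then $a\uparrow\alpha_\zeta$, using \eqref{2.3} if $\alpha_\zeta=\infty$.

(ii) Combine Theorem \ref{T3.1}(ii) with Lemma \ref{L4.8}. For $h_\s$ we may assume $\alpha_\zeta<\infty$. Every $a>\alpha_\zeta$ is then admissible in Theorem \ref{T3.1}(ii), and we let $a\downarrow\alpha_\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4.2}]
(i) Let $k$ be the number of eigenvalues with real part above $-a$. We show that $k$ is separating; we may assume $0<k<d$. Let $X_k$ be the spectral subspace of these eigenvalues and $Y_k$ that of the others. Choose $\gamma$ strictly between the two groups of real parts. Lyapunov's equation on each subspace gives a quadratic form $q$ that is positive definite on $X_k$, negative definite on $Y_k$, and has positive definite derivative along $\dot z=(A-\gamma I)z$. The last property persists for all matrices in $\A_\delta$ if $\delta$ is small. So $q(Pz)>0$ for $0\ne z\in X_k$ and $P\in\cS_t(\A_\delta)$, which proves \eqref{4.1}. By Proposition \ref{P4.7},
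\[
H^-(\A,a)\ge\lim_{t\to\infty}\frac1t\log\omega_k(e^{(A+aI)t})=\sum_i(a+\re\lambda_i(A))^+ .
\]
The reverse inequalities are contained in \eqref{2.3}.

(ii) In these cases the two ends of \eqref{2.3} agree.

(iii) Let $K\subset\R^d\times\R^{d\times d}$ be the convex hull of the range of the data. Its projection to $\R^d$ is $\conv f(0,U)$. The conditions $\inte K\ne\emptyset$ and $0\notin\partial\conv f(0,U)$ define an open subset of $\mathcal X$. This subset is dense: first make $d^2+d+1$ values affinely independent, then add a small constant to $f(0,\cdot)$. It splits into two open parts: $\mathcal X_0$, where $\A=\emptyset$, and $\mathcal X_1$, where $0\in\inte\conv f(0,U)$.

On $\mathcal X_1$ the set $\A$ has interior points, because $\inte K$ projects onto $\inte\conv f(0,U)$. It also depends continuously on the data. Indeed, nearby sets $K$ are uniformly bounded and their projections contain a fixed ball about $0$. So a point $(b,A)$ in such a set can be moved to the fiber over $0$ by a convex combination that displaces it by $O(|b|)$.

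Under small changes of the data, $\I(\A)$ can only grow. In any nonempty open subset of $\mathcal X_1$, it is therefore constant near a point where its cardinality is maximal. Hence the set $\mathcal X_2\subset\mathcal X_1$ where $\I(\A)$ is locally constant is open and dense in $\mathcal X_1$. Put $\mathcal G=\mathcal X_0\cup\mathcal X_2$.

Take data in $\mathcal X_2$, put $\I=\I(\A)$, and choose $A_0\in\inte\A$. Replacing $f_x(0,u)$ by $A_0+\rho(f_x(0,u)-A_0)$ changes $\A$ into $\A^\rho=A_0+\rho(\A-A_0)$. For $\rho<1$ close to $1$ we have $\I(\A^\rho)=\I$, and $\A$ contains a neighborhood of $\A^\rho$. By Proposition \ref{P4.7},
\[
H(\A,a)\le H^-(\A^\rho,a)=H_\I(\A^\rho,a)\longrightarrow H_\I(\A,a)=H^-(\A,a)\qquad(\rho\uparrow1).\qedhere
\]
\end{proof}

\section{Applications}\label{S5}

We keep $\Lambda=\{0\}$. The first two subsections concern special classes of systems, for which no genericity is needed.

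\subsection{Linear and control-affine systems}

For $\dot x=Ax+Bu$ with $0\in U$ one has $\A=\{A\}$. Next let $f(x,u)=f_0(x)+\sum u_if_i(x)$, where $f_1(0),\dots,f_m(0)$ are linearly independent and $f(0,\bar u)=0$ for some $\bar u\in U$. A convex combination of the vector fields vanishes at $0$ only if the mean control is $\bar u$. So $\A=\{f_x(0,\bar u)\}$.

\begin{theorem}\label{T5.1}
Suppose that $\A=\{A\}$ and that (V) holds.

(i) If (R$_\ps$) holds, or if $0\in\inte\Gamma$ and (F$_\ps$) holds, then
\[
h_\ps=\sum_i(\re\lambda_i(A))^+ .
\]

(ii) If (R$_\s$) holds, or if $0\in\inte\Gamma$ and the hypothesis of Theorem \ref{T3.3}(ii) holds, then
\[
h_\s=\sum_i(\alpha_\zeta+\re\lambda_i(A))^+ .
\]
\end{theorem}

\begin{proof}
The lower bounds, and the upper bounds under (R$_*$), follow from Theorems \ref{T4.1} and \ref{T4.2}(i). Lemma \ref{L4.5}, with $n$ fixed and $\delta\to0$, gives $\overline H(a)\le n^{-1}\log\omega(e^{(A+aI)n})$. Let $n\to\infty$ and apply Theorem \ref{T3.3}.
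\end{proof}

\begin{remark}\label{R5.2}
In the situation of Theorem \ref{T5.1}(ii), $h_\s>h_\ps$ holds exactly when $\alpha_\zeta>0$ and some eigenvalue has real part above $-\alpha_\zeta$. This conflicts with \cite[Theorems 3.4(ii) and 5.1]{CH}, where the rate $\alpha$ also enters $h_\ps$. The proof there uses $\tau^{-1}\log(Ce^{-\alpha\tau}+\eps)\to-\alpha$, whereas this limit is $0$.

For a direct counterexample take $\dot x=u$, $\Gamma=[-1,1]$ and $U\supset[-\alpha,\alpha]$. Use the controls $u(t)=-\alpha ye^{-\alpha t}$, with $y$ in a finite $\eps$-net of $\Gamma$. If $|x-y|\le\eps$, the solution $x-y+ye^{-\alpha t}$ has modulus at most $e^{-\alpha t}(|x|+\eps)+\eps$ for all $t\ge0$. So $h_\ps=0$. The lower bound of \cite[Theorem 3.4(ii)]{CH} is valid for $h_\s$, by \eqref{3.1}. The estimates \eqref{1.1} are not affected.
\end{remark}

\subsection{Two scalar examples}

The following systems, with $\lambda>0$ and $\gamma_0,\eta_1\ne0$, are taken from \cite[Sections 5.2 and 5.3]{CH}:
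\begin{align}
\dot x&=\lambda x+\alpha_0x^2+\beta_0xu+\gamma_0u^2,\label{5.1}\\
\dot x&=\lambda x+\alpha_0x^2+\beta_0xu+\gamma_0u^2+\alpha_1x^3+\beta_1x^2u+\gamma_1xu^2+\eta_1u^3.\label{5.2}
\end{align}
The upper bounds given there use control ranges and constants $M$ that depend on $\eps$, and they can diverge as $\eps\to0$. We obtain exact values with $U$ and $M$ fixed.

\begin{theorem}\label{T5.3}
Let $\zeta$ be exponential with rate $\alpha$ and let $\vol\Gamma>0$. Let $\rho$ be large enough, depending on $\alpha$, $\Gamma$ and the coefficients.

(i) For \eqref{5.1} with $\Gamma\subset\{x:\gamma_0x<0\}$ and $U=[0,\rho]$ or $U=[-\rho,0]$, one has $h_\ps=\lambda$ and $h_\s=\alpha+\lambda$.

(ii) For \eqref{5.2} with $U=[-\rho,\rho]$ one has $h_\ps=a_\rho^+$ and $h_\s=(\alpha+a_\rho)^+$. Here
\[
a_\rho=\min\Bigl\{\int(\lambda+\beta_0u+\gamma_1u^2)\,d\mu:\ \int(\gamma_0u^2+\eta_1u^3)\,d\mu=0\Bigr\},
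\]
with $\mu$ ranging over the probability measures on $U$. If $\gamma_1>0$, then $a_\rho\to\lambda-\beta_0^2/(4\gamma_1)$ as $\rho\to\infty$.
\end{theorem}

\begin{proof}
For large $\rho$, an admissible constant control $\pm\rho$ drives any $0\ne x\in\Gamma$ to the origin with speed at least $\alpha\max_{y\in\Gamma}|y|$. Until it arrives, the solution has modulus at most $|x|(1-\alpha t)\le|x|e^{-\alpha t}$.

For \eqref{5.1}, varying the terminal time makes this a regular transfer, so (R$_\s$) holds. An average of $\gamma_0u^2$ vanishes only for the point mass at $0$, so $\A=\{\lambda\}$. For \eqref{5.2}, continuing with $u=0$ gives (F$_\s$), and Lemma \ref{L2.2}(i) gives (R$_\s$). Here $\min\A=a_\rho$. In both cases apply Theorems \ref{T4.1} and \ref{T4.2}(ii).

If $\gamma_1>0$, the integrand has the minimum $\lambda-\beta_0^2/(4\gamma_1)$ at $u=-\beta_0/(2\gamma_1)$. Place the mass at this point, except for a mass $O(\rho^{-3})$ at $\rho$ or $-\rho$ that restores the constraint. This raises the integral by $O(\rho^{-1})$.
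\end{proof}

Thus for $\gamma_1>0$, $\beta_0\ne0$ and large $\rho$, both entropies of \eqref{5.2} are smaller than the values $\lambda$ and $\alpha+\lambda$ suggested by the linearization at $u=0$.

\subsection{Systems attaining the bounds}

Let $\B\subset\R^{d\times d}$ be nonempty, compact and convex. For $\theta\in\{0,1\}$ consider
\begin{equation}\label{5.3}
\dot x=Bx+b+\theta\,x_1Wx,\qquad u=(B,b,W),\quad B\in\B,\ |b|\le1,\ \|W\|\le1 .
\end{equation}
The two systems have the same first order data, and $\A=\B$.

\begin{theorem}\label{T5.4}
Let $\Gamma$ be a small closed ball about $0$, and let $\zeta(r,t)=Me^{-\alpha t}r$ with $M$ large. Then both systems \eqref{5.3} satisfy (R$_\s$). For $\theta=0$ one has $h_\ps=H(\B,0)$ and $h_\s=H(\B,\alpha)$. For $\theta=1$ one has $h_\ps=H^-(\B,0)$.

In particular, for $\B=\{\operatorname{diag}(1,s):-3\le s\le1\}$ the practical stabilization entropy is $1$ for $\theta=0$ and $0$ for $\theta=1$.
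\end{theorem}

\begin{proof}
Lemma \ref{L2.2}(iii) gives (R$_\s$). By Theorem \ref{T4.1}, only one inequality remains in each case.

For $\theta=0$ we have $\varphi_{\tau,u}(z)=Pz+\varphi_{\tau,u}(0)$ with $P\in\cS_\tau(\B)$. Using the singular vectors of $P$ as coordinates, we find
\[
\vol\{z:|z|\le1,\ |\varphi_{\tau,u}(z)|\le e^{-a\tau}\}\le2^d/\omega(e^{a\tau}P).
\]
Hence $\E(a)\ge H(\B,a)$, and Theorem \ref{T3.1}(i) applies.

For $\theta=1$ fix $\delta>0$, and let $z=\eta e_1$ with $0<\eta\le\delta/2$ small. For all admissible $B,W$ there is an admissible $b$ with $f(z,u)=0$. Moreover $f_x(z,u)=B+\eta W(I+e_1e_1^\top)$. So the set of averaged Jacobians at $z$ contains $\B_\eta$. Apply Lemma \ref{L4.8} with $z$ as the origin. Since the $\delta/2$-ball about $z$ lies in the $\delta$-ball about $0$,
\[
\limsup_{\tau\to\infty}\Bigl(-\frac1\tau\log v(\tau,\delta,0)\Bigr)\le H(\B_\eta,0)\le H^-(\B,0).
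\]
Theorem \ref{T3.1}(ii) gives $h_\ps\le H^-(\B,0)$.

The particular set $\B$ is modeled on \cite[Example 1.1]{BM}. Every $P\in\cS_t(\B)$ has norm $e^t$, so $H(\B,0)=1$ by \eqref{2.3}. Each $\B_\delta$ contains the sum of $I$ and a nonzero skew-symmetric matrix. The flow of this sum turns any line into any other, so $\I(\B)=\{0,2\}$. By Proposition \ref{P4.7}, $H^-(\B,0)=(\min_{\B}\tr)^+=0$.
\end{proof}

\section{Conclusions and open questions}\label{S6}

For a point target, generic first order data and a feasible task, both entropies are given by \eqref{1.3} under condition (V). The $\mathcal{KL}$-function then enters $h_\s$ only through its rate and does not enter $h_\ps$. Among systems satisfying (V) and (R$_\ps$), the bounds for $h_\ps$ in Theorem \ref{T4.1} are the best possible in terms of $\A$.

Some cases remain open. If $H^-(\A,\alpha)<H(\A,\alpha)$ with $\alpha>0$, we do not know which values of $h_\s$ occur for smooth systems. For bilinear systems the origin cannot be reached in finite time, so (R$_*$) fails; Theorems \ref{T4.1}(i) and \ref{T3.3} still apply, but may leave a gap. We also do not know whether the margin $\beta>\alpha$ in Theorem \ref{T3.3}(ii) can be removed. Finally, it would be useful to express $\E(a)$ through Lyapunov exponents and dimensions for invariant submanifolds and hyperbolic sets.

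\section{Appendix}

\begin{proof}[Proof of Lemma \ref{L2.2}]
We first show that the hypotheses of (i) and (ii) each imply the following.

\textbf{Claim.} There are $\rho,C>0$ such that, for $0<s\le\rho$ and $|y|\le s$, there is a regular transfer from $y$ to $0$ with $T_0\le1$ and $|\varphi_{t,u_0}(y)|\le Cs$ on $[0,T_0]$.

In case (ii), choose bounded controls $v_1,\dots,v_d$ that steer the linearization from $0$ to the unit vectors in time $1$. The endpoint at time $1$ under the control $\bar u+\sum q_iv_i$ is $C^1$ in $(y,q)$ near $(0,0)$. Its derivative in $q$ at that point is $I$. The implicit function theorem gives $q(y)=O(|y|)$ with endpoint $0$. Use $q-q(y)$ as the parameter.

In case (i), choose $u_1,\dots,u_n\in U$ with $0\in\inte\conv\{f(0,u_i)\}$. Let $\Xi(y,\sigma)$ be the point reached from $y$ by following the fields $f(\cdot,u_i)$ in turn for times $\sigma_i$. This map is $C^1$ near $(0,0)\in\R^d\times\R^n$. The matrix $\Xi_\sigma(0,0)$ has the columns $f(0,u_i)$. It therefore has a right inverse $J$ and a null vector $\sigma^*$ with positive entries. By the implicit function theorem, the equation $\Xi(y,\theta\sigma^*+Jq)=0$ has a solution
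\[
q(y,\theta)=-y+o(|y|+|\theta|).
\]
Put $\theta=Ks$, with $K$ large and then $\rho$ small. Then $|q(y,\theta)|\le2s$, and all durations are positive and $O(s)$. Use $q-q(y,\theta)$ as the parameter. This proves the claim.

A fixed control followed by a regular transfer is again a regular transfer. It thus remains to bring $x$ close to $0$ while keeping \eqref{2.2} strict.

Assume (F$_\ps$). Choose $s\le\rho$ with $Cs<\eps$. Apply (F$_\ps$) with a tolerance below $\min\{\eps,s/2\}$ and a large $\tau$. The trajectory ends at a point $y$ with $|y|\le s$, and we append the transfer from the claim. This gives (R$_\ps$) in both cases.

Now assume (F$_\s$) and the hypothesis of (i). There are $c,\rho'>0$ such that $\conv f(y,U)$ contains the closed $c$-ball about $0$ whenever $|y|\le\rho'$. Choose $t_0$ with $w_\s^{\eps/2}(x,t_0)\le\rho'$. Let $x(\cdot)$ be a trajectory given by (F$_\s$) for the tolerance $\eps/2$ and $\tau=t_0+\rho'/c$. Let $t_1$ minimize $t+|x(t)|/c$ on $[t_0,\tau]$, and let $t_2\le\tau$ be the minimum. From time $t_1$ on, replace $x(\cdot)$ by the straight motion to the origin with speed $c$. The new path has modulus
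\[
c(t_2-t)\le|x(t)|\le w_\s^{\eps/2}(x,t)<w_\s^\eps(x,t)\qquad(t_1\le t\le t_2),
\]
and it solves $\dot y\in\conv f(y,U)$. We use the Filippov--Wa\.zewski relaxation theorem \cite[Chapter 2, Section 4]{AC}: for $f$ locally Lipschitz in the state, uniformly in $u$, every solution of this inclusion on a compact interval is a uniform limit of trajectories of \eqref{2.1} with the same initial point. Choose $s\le\rho$ with $Cs<w_\s^\eps(x,t_2+1)$. Then some trajectory from $x$ satisfies \eqref{2.2} strictly on $[0,t_2]$ and ends at a point of modulus at most $s$. Appending the transfer from the claim gives (R$_\s$).

It remains to prove (iii), whose first assertion is contained in the claim. For $|x|<\rho$ use the claim with $s=\min\{|x|+\eps,\rho\}$. This transfer is admissible as soon as $M>Ce^\alpha$. By compactness, the points of $\Gamma$ with $|x|\ge\rho$ can be steered into the open $\rho$-ball in uniformly bounded time along uniformly bounded trajectories. Append the transfer from the claim with $s=\rho$. For these points $w_\s^\eps(x,t)\ge M\rho e^{-\alpha t}$, so the resulting transfers are admissible for large $M$, independently of $\eps$.
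\end{proof}

\end{document}
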